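# Wiener's lemma and the Nyquist criterion for nonlinear fading memory filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Three classical results on convolution operators are extended to nonlinear time-invariant filters with fading memory, without Lipschitz, monotonicity, or smoothness assumptions. The filters act on bounded signals and have the same finite number of input and output channels. In continuous time, they must be the identity plus a filter with a weak\*-continuous functional. It is proved that such a filter, if injective on the whole time axis, has an open image and an inverse that has fading memory locally. The inverse is defined everywhere exactly when preimages of bounded sets are bounded. It is then shown that the winding number of the transfer function extends to an integer invariant of all these injective filters. This invariant is additive under composition and locally constant under uniform convergence on bounded sets. For a causal filter, it is the dimension, in the sense of local homology, of every non-empty set of input histories that share an output history. A necessary and sufficient Nyquist criterion for feedback loops of such filters follows.

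**Keywords:** convolution theorem, echo state property, fading memory property, feedback stability, invariance of domain, Nyquist criterion, Wiener's lemma, winding number.

## I. Introduction

The convolution theorem of Boyd and Chua [2], in the general form due to Ortega and Rossmannek [17], identifies the linear fading memory filters on bounded sequences with the convolutions by summable kernels. Much of its value lies in the frequency-domain results that it makes available. Wiener's lemma [25] implies that an injective convolution is surjective and that its inverse is again a convolution. The winding number of the transfer function is then a deformation invariant. For a causal system it counts the unstable modes of the inverse, which is the content of the Nyquist criterion [16].

Through the convolution theorem, the first of these statements can be phrased without linearity: an injective fading memory filter is invertible, and its inverse has fading memory. One may therefore ask how much of the frequency-domain theory comes from fading memory alone. The question matters because closing a feedback loop amounts to inverting a filter. The extension of the linear theory to nonlinear functionals is also among the problems raised in [17].

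*We show that all three results have nonlinear versions that need no regularity beyond fading memory.* We consider time-invariant filters on bounded $\mathbb R^d$-valued signals. In continuous time, we restrict to the identity plus a filter with a weak\*-continuous functional, which covers strictly proper loops. If such a filter is injective on the whole time axis, then:

- its image is open, and its inverse has fading memory locally (Theorem 1);
- it has an integer winding number, although it may have neither a transfer function nor a derivative (Theorem 2);
- if it is causal, this number is the local homological dimension of the set of input histories behind any attained output history (Theorem 3).

Earlier nonlinear results rest on quantitative hypotheses or on compactness. The nonlinear Wiener lemma of Sun [24] does not need time invariance, but it assumes strict monotonicity on $\ell^2$ and a continuous, bounded, localized gradient. Shamma and Zhao [22] relate the invertibility of fading memory loops to small-gain conditions, and [1] relates fading memory to stability properties of state-space models. On a compact state space, uniqueness of solutions implies fading memory [14, 18], and existence comes for free. In Theorem 1, existence is the main conclusion. Injectivity criteria for linear time-varying operators are given in [6].

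On the feedback side, Willems [26] identified stability with causality of the inverse on the whole time axis. Homotopy arguments under gain bounds appear in [21, 15, 5]. Criteria that count encirclements, from Brockett and Lee [3] to scaled relative graphs [13], obtain the count from a linear component of the loop. We know of no earlier winding number for merely continuous filters. Even for smooth filters, its stability under uniform approximation is not a statement about linearizations, since uniform convergence does not control derivatives.

Several ideas in the proofs come from other fields. The passage through periodic signals is the classical argument for the surjunctivity of cellular automata [7], which has been combined with invariance of domain for alphabets that are closed manifolds [4]. Our invariant is analogous to the indices of reversible and quantum cellular automata [12, 10, 20]. Its construction is an approximate form of the Künneth argument by which a factor of a manifold is a homology manifold. That fact was applied to stable and unstable sets in [11].

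Section II introduces the class of filters. Section III states the main theorems and discusses their hypotheses. Section IV applies them to feedback loops and gives a sufficient condition for injectivity in terms of the weighted norms of [17]. All proofs are in the appendices.

## II. Filters with fading memory

Let the time axis $\mathbb T$ be $\mathbb Z$ or $\mathbb R$, and give $\mathbb R^d$ the maximum norm $|\cdot|$. Let $X=L^\infty(\mathbb T,\mathbb R^d)$, with norm $\|\cdot\|$, closed balls $B(z,r)$, and $B_r=B(0,r)$. In continuous time, pointwise statements about elements of $X$ hold almost everywhere. The shifts are $(T^sz)_t=z_{t-s}$. Every ball is compact and metrizable in the weak\* topology.

**Definition.** A filter $G\colon X\to X$ has the **fading memory property (FMP)** if $G(z)_t=H(T^{-t}z)$ for a functional $H\colon X\to\mathbb R^d$ that is weak\*-continuous on every ball. It is **causal** if $H(z)$ depends only on the restriction of $z$ to $t\le 0$.

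In discrete time, the weak\* topology of a ball is the product topology, and it is induced by every weighted supremum norm [9]. A causal filter thus has the FMP exactly when its functional has the $\infty$-weighted FMP of [2, 17] on every ball. We admit non-causal filters because the inverse of a causal filter need not be causal.

The map $(t,z)\mapsto H(T^{-t}z)$ is uniformly continuous on compact subsets of $\mathbb T\times B_R$. It follows that $G(B_R)$ is bounded and uniformly equicontinuous. It also follows that weak\* convergence in $B_R$ implies locally uniform convergence of the outputs.

**Definition.** Let $\mathcal W_d$ be the set of filters $U=I+G$, where $G$ has the FMP, with the topology of uniform convergence on balls. Let $\mathcal I_d\subseteq\mathcal W_d$ be the set of its injective elements. We call $U$ **causal** if $G$ is, and **proper** if preimages of bounded sets are bounded.

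The elements of $\mathcal W_d$ are weak\*-continuous on balls, and $\mathcal W_d$ is closed under composition. A causal $U$ induces a filter $U_-$ on the space $X_-$ of bounded signals on $t\le0$.

In discrete time the identity has the FMP, so $\mathcal W_d$ consists of *all* fading memory filters. In continuous time, $\mathcal W_d$ contains the filters $z\mapsto z+\varphi(\kappa*z)$ with $\kappa\in L^1$ and $\varphi$ continuous. It also covers the equations $\dot x=F(x)+r$ in which $F$ has fading memory in the sense of [2] on every bounded, slew-limited set. To see this, substitute $z=\dot x+x$, so that $x_t=\int_0^\infty e^{-s}z_{t-s}\,ds$.

The linear elements of $\mathcal W_d$ are the maps $z\mapsto z+\kappa*z$ with an integrable matrix kernel $\kappa$. In discrete time, this is the convolution theorem applied to both half-axes. In continuous time, it is the duality of $L^1$ and $L^\infty$. The **symbol** of such a map is
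$$
\hat U(\zeta)=I+\sum_t\kappa_t\zeta^t\quad(|\zeta|=1),\qquad\text{respectively}\qquad \hat U(s)=I+\int\kappa_te^{-st}\,dt\quad(s\in i\mathbb R\cup\{\infty\}).
$$
If $\det\hat U$ has a zero, then $U$ annihilates a sinusoid. Otherwise, Wiener's lemma states that $U$ has an inverse of the same form.

Let $S$ be the causal scalar filter with symbol $\zeta$, respectively $(s-1)/(s+1)$. We orient the frequency circle so that $\hat S$ has winding number one.

## III. Injective fading memory filters

### III-A. Main results

The first result says that uniqueness of solutions of $U(z)=y$ forces their existence under perturbations of $y$.

**Theorem 1 (Wiener's lemma).** *Let $U\in\mathcal I_d$.*

*(i) For all $R,\epsilon>0$ there is a $\delta>0$ such that*
$$B(U(z),\delta)\subseteq U(B(z,\epsilon))\qquad\text{for all }z\in B_R.$$
*In particular, $U(X)$ is open, and each of its points is the center of a ball on which $U^{-1}$ is bounded and weak\*-continuous.*

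*(ii) $U$ is surjective if and only if it is proper. In that case, $U^{-1}\in\mathcal I_d$.*

If $U$ is linear, or merely positively homogeneous, then its image is a cone that contains a neighborhood of zero. Injectivity alone then gives a global inverse with fading memory.

**Theorem 2 (Winding number).** *There is a function $\nu\colon\bigcup_d\mathcal I_d\to\mathbb Z$ with the following properties.*

*(i) It is locally constant on each $\mathcal I_d$.*

*(ii) It satisfies $\nu(U\circ V)=\nu(U)+\nu(V)$ and $\nu(U\times V)=\nu(U)+\nu(V)$. Reversing time changes its sign.*

*(iii) If $U$ is linear, then $\nu(U)$ is the winding number of $\det\hat U$.*

*(iv) Suppose the functional of $U-I$ is Fréchet differentiable at some constant signal. Then the linearization $K$ of $U$ at that signal belongs to $\mathcal W_d$. If $K$ is injective, then $\nu(U)=\nu(K)$.*

The construction runs as follows. By Theorem 1, the future of one output can be joined to the past of a nearby output, and the result is again an output. A large finite-dimensional space of input perturbations thereby becomes approximately a product. One factor is seen in the future output and the other in the past output. Each factor turns out to have a homological dimension. The number $\nu(U)$ is the dimension of the future factor minus the number of future input coordinates.

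For causal filters, $\nu$ has a direct meaning. We write $\mathsf H_*$ for singular homology with rational coefficients. We say that a space $W$ has **the local homology of $\mathbb R^k$** if, for every $w\in W$, the space $\mathsf H_*(W,W\setminus\{w\})$ is one-dimensional and concentrated in degree $k$. A topological manifold with this property has dimension $k$.

**Theorem 3 (Argument principle).** *Let $U\in\mathcal W_d$ be causal.*

*(i) Suppose $U$ is injective. Then every non-empty fiber $W=U_-^{-1}(y)$, with the norm topology, is locally compact and locally contractible, and it has the local homology of $\mathbb R^{\nu(U)}$. In particular, $\nu(U)\ge0$, with equality if and only if $W$ is discrete. If $U$ is also surjective, then $W$ is contractible.*

*(ii) The following are equivalent.*

- *(a) $U_-$ is a bijection of $X_-$.*
- *(b) $U$ is injective and proper, and $\nu(U)=0$.*
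- *(c) $U$ has a causal inverse in $\mathcal W_d$.*

### III-B. Discussion and examples

#### 1) The hypotheses

Fading memory cannot be replaced by norm continuity. Let $\mathbb T=\mathbb Z$, and let $\mathrm{Lim}$ be a Banach limit at $-\infty$, as in [2, 17]. The filter $U(z)_t=z_t-z_{t-1}+\mathrm{Lim}(z)$ is linear, bounded, causal, and time-invariant. It is injective because $\mathrm{Lim}(U(z))=\mathrm{Lim}(z)$. Its image misses $y_t=(1+|t|)^{-1}$, so it is a proper subspace and is not open.

The other restrictions in Theorem 1 are also needed.

- Inserting a zero at time $0$ and delaying the rest of the signal is injective and has finite memory. It is not time-invariant, and its image is not open.
- In continuous time, a first-order low-pass filter is injective and has the FMP. It is not of the form $I+G$, and its image is not open.
- The memoryless filter $\tanh$ on $\mathbb Z$ belongs to $\mathcal I_1$ and is not surjective.

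A discrete-time filter that is given and injective only on $B_R$ can be composed with $R\tanh$. The results then apply on the interior of that ball.

#### 2) A family without gain bounds

Let $\mathbb T=\mathbb Z$, $d=1$, and $k\ge0$. Let $\varphi$ be continuous with $|\varphi(a)-\varphi(b)|>|a-b|$ for $a\ne b$. Let $N$ be a causal filter with the FMP that is non-expansive for $\|\cdot\|$. Consider
$$U(z)_t=\varphi(z_{t-k})+N(z)_t .$$
If $U(z)=U(z')$, then the closure of the set of pairs $(z_t,z'_t)$ contains a pair $(a,b)$ with $|\varphi(a)-\varphi(b)|\le\|z-z'\|=|a-b|$. Hence $z=z'$.

The same holds with $\lambda N$ in place of $N$ for $\lambda\in[0,1]$. The memoryless filter $\varphi$ has winding number zero by Theorem 3, so $\nu(U)=k$ by Theorem 2.

Two members of this family are $z_t+z_t^3-z_{t-1}$ and $z_t-z_{t-1}-z_{t-1}^3$, with winding numbers $0$ and $1$. They have the same non-injective linearization at zero, and neither inverse has finite gain.

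#### 3) An obstruction to universal approximation

Invertible sequence models are often composed of the following fading memory layers:

- causal bijections with causal inverse, and their time reversals;
- coupling layers $(a,b)\mapsto(a,b+G(a))$;
- residual layers $I+G$, where $G$ is a contraction for $\|\cdot\|$.

Layers of the first kind have $\nu=0$ by Theorems 2 and 3. The others are joined to the identity in $\mathcal I_d$ by scaling $G$. Consequently, no sequence of such models, of any depths, converges uniformly on balls to a filter $U\in\mathcal I_d$ with $\nu(U)\ne0$. Passing to $U\times I$ does not remove the obstruction.

## IV. Feedback loops with fading memory

Consider an open-loop system $D(z)=u$, where $D\in\mathcal I_d$ is causal and surjective. In the linear case, this means that there are no poles on the frequency circle. The open loop may be unstable, and by Theorem 3 the number $\nu(D)$ counts its unstable directions.

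Let $F$ be a causal filter with the FMP. The feedback $u=r-F(z)$ gives
$$D(z)+F(z)=r .$$
We call this loop **stable** if $D+F$ has a causal inverse in $\mathcal W_d$. By Theorem 3, stability is equivalent to the echo state property: every bounded input history $r$ has exactly one bounded solution. The **return difference** is the filter $Q=I+F\circ D^{-1}\in\mathcal W_d$, which is in general not causal.

**Corollary 4 (Nyquist criterion).** *For $D$ and $F$ as above, the loop is stable if and only if $Q$ is injective and proper and*
$$\nu(Q)=-\nu(D).$$
*If $Q$ is injective, then the set of bounded solutions for any bounded input history is either empty or has the local homology of $\mathbb R^{\nu(Q)+\nu(D)}$.*

Injectivity of $Q$ replaces the requirement that the Nyquist curve avoid the critical point. By Theorem 2(iv), the encirclements can then be counted on any one injective linearization at an equilibrium. They can also be counted after a deformation.

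**Corollary 5 (Continuation).** *Let $(U_\lambda)_{\lambda\in[0,1]}$ be a continuous path in $\mathcal I_d$ with causal endpoints. If $U_0$ has a causal inverse in $\mathcal W_d$ and $U_1$ is proper, then $U_1$ has a causal inverse in $\mathcal W_d$.*

Along the path, only uniqueness of bounded solutions on the whole time axis is required. Neither a gain bound nor well-posedness is assumed there.

Incremental passivity and graph separation arguments typically produce a lower bound in $\ell^2$. The last result turns such a bound into the hypotheses above, provided the functional is Lipschitz for a $p$-weighted norm of the kind studied in [17]. It also shows that polynomial rates of forgetting pass to the inverse.

**Proposition 6.** *Let $\mathbb T=\mathbb Z$, $p\in[1,\infty)$, $c>0$, and let $w\in\ell^1(\mathbb Z)$ be non-negative. Suppose $U\in\mathcal W_d$ satisfies*
$$|U(z)_0-U(z')_0|^p\le\sum_k w_k|z_k-z'_k|^p\qquad\text{for all }z,z'\in X,\tag{1}$$
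*and that $\|U(z)-U(z')\|_p\ge c\|z-z'\|_p$ whenever $z-z'$ has finite support. Then $U$ is bijective, and $U^{-1}$ satisfies (1) with some summable sequence $w'$. If $w_k=O(|k|^{-\alpha})$ for some $\alpha>1$, then one can take $w'_k=O(|k|^{-\alpha})$.*

## V. Conclusion

For the filters considered here, inversion, the winding number, and the Nyquist criterion rest on fading memory and time invariance. Injectivity on the whole time axis takes the place of a non-vanishing transfer function. The one hypothesis that has to be added in the nonlinear case is properness, which is needed for the inverse to be defined everywhere.

Several questions remain open. We have determined the local homology of the fibers in Theorem 3, but we have not shown that they are topological manifolds. We do not know which further invariants are needed to classify the path components of $\mathcal I_d$. In continuous time, our class excludes nonlinear feedthrough and neutral delay terms, for which the compactness used below is unavailable.

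## Appendix A. Technical details for Section III

Besides the classical Wiener lemma and the basic properties of singular homology, we use two published results.

- *Invariance of domain* (Brouwer, Schauder; see [8]). Let $Y$ be a Banach space, and let $K\colon Y\to Y$ be continuous and map bounded sets to relatively compact sets. If $I+K$ is injective, then it is an open map.
- *The Künneth formula* [23, Sect. 5.3]. Let $N\subseteq Y$ and $N'\subseteq Y'$ be open. The homology of the product pair $(Y,N)\times(Y',N')=(Y\times Y',\,N\times Y'\cup Y\times N')$ is naturally isomorphic to $\mathsf H_*(Y,N)\otimes\mathsf H_*(Y',N')$.

### The inverse of an injective filter

**Lemma 7.** *Let $\mathcal F\subseteq\mathcal I_d$ be compact, and let $R,\epsilon>0$. There are $\delta,L>0$ such that the following holds for all $U=I+G\in\mathcal F$, $z,z'\in B_R$, and $t\in\mathbb T$. If $|z-z'|\le\delta$ on $[t-L,t+L]$, or if $|U(z)-U(z')|\le\delta$ on that interval, then $|G(z)_t-G(z')_t|\le\epsilon$.*

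*Proof.* By time invariance, we may take $t=0$. Suppose there are counterexamples $(U_j,z^j,z'^j)$ for $\delta=1/j$ and $L=j$. Along a subsequence, $U_j\to U=I+G\in\mathcal F$, and $z^j\to z$, $z'^j\to z'$ in the weak\* topology. In the limit, $z=z'$ or $U(z)=U(z')$. Since $U$ is injective, $z=z'$ in both cases. This contradicts $|G(z)_0-G(z')_0|\ge\epsilon$. ∎

Since $U(z)-U(z')$ and $z-z'$ differ by $G(z)-G(z')$, the lemma has the following consequence.

**(U)** The restriction of $U$ to $B_R$ and the inverse of that restriction are uniformly continuous in norm, with moduli common to all $U\in\mathcal F$.

**Lemma 8.** *Let $\mathcal F\subseteq\mathcal I_d$ be compact, and let $R,\epsilon>0$. There is a $\delta>0$ such that $B(U(z),\delta)\subseteq U(B(z,\epsilon))$ for all $U\in\mathcal F$ and $z\in B_R$.*

*Proof.* By (U) on $B_{R+\epsilon}$, there is a $\delta>0$ such that $\|U(z')-U(z)\|>\delta$ whenever $z\in B_R$ and $\|z'-z\|=\epsilon$.

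Let $Y_n\subseteq X$ be the space of $2n$-periodic signals. The filter $G=U-I$ maps $Y_n$ continuously into itself. It maps bounded subsets of $Y_n$ to relatively compact sets, by finite dimensionality or by the Arzelà–Ascoli theorem. Hence $U\colon Y_n\to Y_n$ is open.

Let $z\in Y_n\cap B_R$ and $C=B(U(z),\delta)\cap Y_n$. The set $C\cap U(B(z,\epsilon)\cap Y_n)$ is non-empty and weak\*-compact, hence norm closed. It is also open in $C$, because no point at distance $\epsilon$ from $z$ is mapped into $C$. Since $C$ is connected, this set equals $C$.

Now let $z\in B_R$ and $v\in B_\delta$ be arbitrary. Let $z^n,v^n\in Y_n$ agree with $z,v$ on $(-n,n]$. We have found $x^n\in B(z^n,\epsilon)$ with $U(x^n)=U(z^n)+v^n$. Any weak\* cluster point $x$ of $(x^n)$ lies in $B(z,\epsilon)$ and satisfies $U(x)=U(z)+v$. ∎

**Proof of Theorem 1.** (i) The inclusion is Lemma 8. By weak\* compactness, $U$ is a weak\* homeomorphism of $B(z,\epsilon)$ onto its image, which gives the remaining assertion.

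(ii) If $U$ is proper, then weak\* compactness shows that $U(X)$ is norm closed. It is also open, so $U(X)=X$.

For the converse, fix $R$. Choose $y^*\in B_R$ such that every point of $B_R$ is a weak\* cluster point of $T^ky^*$ as $k\to+\infty$. Such a signal is obtained by placing longer and longer windows of each element of a countable dense set along the negative half-axis. For any $U\in\mathcal W_d$ and $z^*\in X$,
$$U(z^*)=y^*\text{ on }t\le0\quad\Longrightarrow\quad B_R\subseteq U(B_{\|z^*\|}).\tag{2}$$
Indeed, $U(T^kz^*)=T^ky^*$ on $t\le k$, and we can pass to weak\* limits along subsequences.

If $U$ is bijective, then (2) shows that $U^{-1}(B_R)$ is bounded. Thus $U$ is proper, and $U^{-1}$ is weak\*-continuous on balls. Therefore $U^{-1}=I-G\circ U^{-1}\in\mathcal I_d$. ∎

### Construction of the winding number

From here on, subsets of $X$ carry the norm topology. Fix $U=I+G\in\mathcal I_d$ and $z\in X$. Let $P_+$ and $P_-$ denote multiplication by the indicators of $t>0$ and $t\le0$. Put
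$$\Phi(h)=U(z+h)-U(z),\qquad \phi_\pm(h)=\|P_\pm\Phi(h)\|,$$
so that $\|\Phi(h)\|=\max\{\phi_+(h),\phi_-(h)\}$. For small $h$ and $g$, Lemma 8 allows us to define the **splice**
$$[h,g]=\Phi^{-1}\big(P_+\Phi(h)+P_-\Phi(g)\big).$$
It is continuous and satisfies
$$[h,h]=h,\qquad\phi_+([h,g])=\phi_+(h),\qquad\phi_-([h,g])=\phi_-(g).$$

A **scale** is a quadruple $\sigma=(\rho,\eta,\rho',\eta')$ of positive numbers with $\rho\le\rho'\le1$ and $\eta'\le\eta/2$ that satisfies three conditions.

- **(S1)** For $h,g\in B_{\rho'}$, the splice exists and lies in $B_1$. For $h,g\in B_\rho$, it lies in $B_{\rho'}$.
- **(S2)** If $\|h\|=\rho$, then $\|\Phi(h)\|>\eta$.
- **(S3)** There is an $r>0$ such that, for $h\in B_1$,
$$\|\Phi(h)\|>\eta/2\ \Longrightarrow\ \|h\|>r\ \Longrightarrow\ \|\Phi(h)\|>\eta'.$$

Necessarily $r<\rho$. By (U) and Lemma 8, a scale is obtained by taking $\rho',\rho,\eta,\eta'$ sufficiently small, in this order. One choice serves all $U$ in a compact subset of $\mathcal I_d$ and all $z$ in a ball.

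Next we truncate. The projection $\pi^+_n$ leaves a signal unchanged on $t\le0$ and sets it to zero on $t>n$. On $(0,n]$ it leaves the signal unchanged if $\mathbb T=\mathbb Z$. If $\mathbb T=\mathbb R$, it replaces the signal by its means over the intervals $((j-1)/n,j/n]$. Let $\pi_m^-$ be the mirror image of $\pi_m^+$ under $t\mapsto1-t$, respectively $t\mapsto-t$.

These are commuting linear projections of norm one. Denote their ranges by $X_n^+$ and $X_m^-$. The space $E=X_n^+\cap X_m^-$ has dimension $d_n+d_m$, where $d_n=nd$, respectively $d_n=n^2d$. We drop the subscripts of $\pi^\pm$.

Given a scale, the following holds for all sufficiently large $n$ and $m$.

**(T)** Let $h,g\in B_{\rho'}$ and $k=[h,g]$. Then $\|\Phi(k')-\Phi(k)\|\le\eta'/2$ in each of these cases:

- $h\in X_n^+$ and $k'=\pi^+k$;
- $g\in X_m^-$ and $k'=\pi^-k$;
- $h\in X_n^+$, $g\in X_m^-$, and $k'$ is a convex combination of $\pi^+k$, $\pi^-k$, and $\pi^+\pi^-k$.

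To verify (T), note that $U(z+k)=U(z+h)$ on $t>0$. Hence $k-h=G(z+h)-G(z+k)$ there. These differences are uniformly equicontinuous, and by Lemma 7 they tend to zero uniformly as $t\to+\infty$. If $\pi^+h=h$, then $\|\pi^+k-k\|$ is therefore uniformly small for large $n$. The same argument applies to $\pi^-$, and (U) gives (T).

Define the pairs of spaces
$$A^+(\rho,\eta)=\big(B_\rho\cap X_n^+,\ \{\phi_+>\eta\}\big),\qquad A^-(\rho,\eta)=\big(B_\rho\cap X_m^-,\ \{\phi_->\eta\}\big).$$
Here and below, the second entry of a pair is understood to be intersected with the first. The homology of a single such pair is uncontrolled. As in persistent homology [19], we keep only the classes that survive an enlargement. Let $\Gamma^\pm$ be the image of the map
$$\mathsf H_*(A^\pm(\rho,\eta))\longrightarrow \mathsf H_*(A^\pm(\rho',\eta'))$$
induced by inclusion.

**Lemma 9.** *For every scale and all large $n$ and $m$, the graded spaces $\Gamma^+$ and $\Gamma^-$ are one-dimensional. Their degrees $a^+$ and $a^-$ satisfy $a^++a^-=d_n+d_m$.*

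*Proof.* Let $A=A^+(\rho,\eta)\times A^-(\rho,\eta)$, and define $A'$ in the same way from $(\rho',\eta')$. Let $\iota\colon A\to A'$ be the inclusion. By the Künneth formula, the image of $\iota_*$ is $\Gamma^+\otimes\Gamma^-$. It suffices to show that this image is one-dimensional and has degree $\dim E$. Put
$$\Delta(h)=(h,h),\qquad\mu(h,g)=\pi^+\pi^-[h,g]\in E .$$

*The image is non-zero in degree $\dim E$.* By (S2), $\Delta$ maps the pair $(B_\rho\cap E,\{\|h\|=\rho\})$ into $A$. If $\phi_+(h)>\eta'$ or $\phi_-(g)>\eta'$, then $\Phi(\mu(h,g))\ne0$ by (T). Thus $\mu$ maps $A'$ into $(E,E\setminus\{0\})$. The composite $\mu\iota\Delta$ is the inclusion, which is non-zero on homology in degree $\dim E$.

*The image has dimension at most one.* Let $C=(B_{\rho'}\cap E,\{\|h\|>r\})$, whose homology is one-dimensional. By (S1), (T), and the first implication in (S3), $\mu$ maps $A$ into $C$. By the second implication, $\Delta$ maps $C$ into $A'$. It remains to show that $\iota$ and $\Delta\mu$ are homotopic as maps of pairs.

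Move the first coordinate of $(h,g)$ along the path
$$\pi^+[h,(1-s)h+sg],\qquad s\in[0,1],$$
from $h$ to $\pi^+[h,g]$, and then along a segment to $\mu(h,g)$. This path stays in $B_{\rho'}\cap X_n^+$ by (S1). By (T), the value of $\phi_+$ on it is at least $\phi_+(h)-\eta'/2$, which exceeds $\eta'$ if $\phi_+(h)>\eta$.

At the same time, move the second coordinate along $\pi^-[(1-s)g+sh,g]$ and then along a segment to $\mu(h,g)$. The symmetric estimate holds for $\phi_-$. Together, the two paths form the required homotopy. ∎

We define
$$\nu=a^+-d_n=d_m-a^-.\tag{3}$$
The middle expression does not involve $m$, and the last does not involve $n$. Hence $\nu$ is the same for all large $n$ and $m$.

**Lemma 10.** *The integer $\nu$ depends neither on the scale nor on $z$. It is locally constant as a function of $U\in\mathcal I_d$.*

*Proof.* We use one observation repeatedly. If the inclusion that defines one space $\Gamma^+$ factors through the inclusion that defines another, with the same large $n$, then their degrees agree. Indeed, the first inclusion is non-zero in some degree, so the second is non-zero in that degree too.

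Consider first two scales with the same radii $\rho,\rho'$ and with thresholds $\eta_i,\eta_i'$, for $i=1,2$. Then $(\rho,\max_i\eta_i,\rho',\min_i\eta_i')$ is a scale, and its inclusion factors through both. So $\nu$ does not depend on the thresholds.

If two pairs of radii $(\rho_i,\rho_i')$ satisfy (S1), then so does $(\min_i\rho_i,\max_i\rho_i')$. Choose thresholds that complete all three pairs to scales. The inclusion for the third factors through those for the first two. So $\nu$ does not depend on the scale.

Finally, let $U_j\to U$ in $\mathcal I_d$ and $z^j\to z$ in norm. By (U), the corresponding maps $\Phi_j$ converge to $\Phi$ uniformly on $B_1$. The set $\{U_j\}\cup\{U\}$ is compact. We can therefore choose $\sigma=(\rho,\eta,\rho',\eta')$ such that $\sigma$ and $\tilde\sigma=(\rho,2\eta,\rho',\eta'/2)$ are scales for $\Phi$ and for every $\Phi_j$.

Once $\|\Phi_j-\Phi\|\le\eta'/2$ on $B_1$, the inclusion for $(\Phi_j,\tilde\sigma)$ factors through that for $(\Phi,\sigma)$. Thus $\nu$ is locally constant on the metrizable space $\mathcal I_d\times X$. Since $X$ is connected, $\nu$ does not depend on $z$. ∎

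This defines $\nu(U)$. We prove Theorem 3 next, because it supplies the normalization in Theorem 2.

### The causal case

**Proof of Theorem 3.** (i) Write $X=X_-\times X_+$, where $X_+$ is the space of bounded signals on $t>0$. By Theorem 1, the set $\Omega=\{v\in X_+:(y,v)\in U(X)\}$ is open. By causality and Theorem 1, $U$ restricts to a homeomorphism
$$W\times X_+\longrightarrow\{y\}\times\Omega .$$
So $W$ is homeomorphic to a retract of $\Omega$. It is therefore locally contractible and locally path connected, and it is contractible if $\Omega=X_+$.

For $w,w'\in W$ we have $w-w'=G(w')-G(w)$ on $t\le0$. On a bounded part of $W$, these differences are uniformly equicontinuous, and by Lemma 7 they tend to zero uniformly as $t\to-\infty$. Since $W$ is closed, it is locally compact.

To compute the local homology at $w\in W$, use the base point $z=(w,0)$ and translate $W$ so that $w=0$. By causality,
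$$Z:=\{h\in X_n^+:\phi_-(h)=0\}=W\times\mathbb R^{d_n},$$
and $\phi_+=\|\Phi\|$ on $Z$. For $0<r<b$, put
$$M_*(r)=\mathsf H_*(W,\{\|x\|>r\}),\qquad Z(b,r)=(Z\cap B_b,\{\|h\|>r\}).$$
Excision and the Künneth formula give $\mathsf H_{k+d_n}(Z(b,r))\cong M_k(r)$, compatibly with inclusions. Singular chains have compact support, so $\mathsf H_*(W,W\setminus\{0\})$ is the direct limit of $M_*(r)$ as $r\to0$.

Fix radii $\rho,\rho'$ that satisfy (S1). On $B_{\rho'}\cap X_n^+$, define $\gamma(h)=\pi^+[h,0]$. We have $\phi_-([h,0])=0$, and $\pi^+$ does not alter the past. By causality, $\gamma$ takes values in $Z\cap B_1$. Moreover, $\gamma(h)=h$ for $h\in Z\cap B_{\rho'}$. In each of the next two steps, $n$ is taken large after the scale has been chosen.

*Upper bound.* Let $r<\rho$. Complete the radii to a scale with $\eta$ so small that $\|h\|>r$ implies $\|\Phi(h)\|>\eta$ on $B_1$. Choose $r'\le r$ such that $\|\Phi(h)\|>\eta'/2$ implies $\|h\|>r'$. By (T), we have maps of pairs
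$$Z(\rho,r)\hookrightarrow A^+(\rho,\eta)\hookrightarrow A^+(\rho',\eta')\xrightarrow{\ \gamma\ }Z(1,r'),$$
and their composite is the inclusion. By Lemma 9, the map $M_*(r)\to M_*(r')$ has rank at most one and vanishes outside degree $\nu(U)$. Since $r<\rho$ was arbitrary, the direct limit has dimension at most one and vanishes outside that degree.

*Lower bound.* Fix $\eta$ as in (S2), and fix $r<\rho$ such that $\|\Phi(h)\|>\eta/2$ implies $\|h\|>r$. Given any $r'\le r$, complete the scale with $\eta'$ so small that $\|h\|>r'$ implies $\|\Phi(h)\|>\eta'$ on $B_1$. By (S1) and (T), we have maps of pairs
$$A^+(\rho,\eta)\xrightarrow{\ \gamma\ }Z(\rho',r)\hookrightarrow Z(\rho',r')\hookrightarrow A^+(\rho',\eta').$$
Their composite is homotopic to the inclusion through $h\mapsto\pi^+[h,sh]$, $s\in[0,1]$. Hence $M_{\nu(U)}(r)\to M_{\nu(U)}(r')$ is non-zero for every $r'\le r$. By the upper bound, its image is one-dimensional for some $r'$. A generator of that image stays non-zero at all smaller radii, and so it is non-zero in the direct limit.

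This proves that $W$ has the local homology of $\mathbb R^{\nu(U)}$, and in particular that $\nu(U)\ge0$. The group $\mathsf H_0(W,W\setminus\{w\})$ is non-zero exactly when $\{w\}$ is a path component of $W$. Path components of $W$ are open, so $\nu(U)=0$ exactly when $W$ is discrete.

(ii) Assume (a). Applying the injectivity of $U_-$ to all shifts of two signals shows that $U$ is injective. By (2), $U$ is surjective, and so it is proper by Theorem 1. The fibers of $U_-$ are points, so $\nu(U)=0$ by part (i). This gives (b).

Assume (b). Theorem 1 gives $U^{-1}\in\mathcal W_d$. By part (i), the fibers of $U_-$ are discrete and contractible, so they are points. Thus the past of $U^{-1}(y)$ depends only on the past of $y$, and $U^{-1}=I-G\circ U^{-1}$ is causal. This gives (c).

If (c) holds, then $(U^{-1})_-$ is an inverse of $U_-$, which gives (a). ∎

### Properties of the winding number

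**Proof of Theorem 2.** Part (i) is Lemma 10.

(ii) Since we use the maximum norm, the pair $A^+$ of $U\times V$ is the product of the pairs $A^+$ of $U$ and of $V$. Choose a scale common to the three filters. The Künneth formula then gives $\nu(U\times V)=\nu(U)+\nu(V)$. Time reversal exchanges $A^+$ and $A^-$, so it changes the sign of $\nu$ by (3).

For compositions we use the rotation from Whitehead's lemma. Let
$$O_\theta(a,b)=(a\cos\theta-b\sin\theta,\ a\sin\theta+b\cos\theta).$$
By (U), the filters
$$(U\times I)\circ O_\theta\circ(V\times I)\circ O_{-\theta},\qquad\theta\in[0,\pi/2],$$
form a continuous path in $\mathcal I_{2d}$ from $(U\circ V)\times I$ to $U\times V$. Theorem 3 gives $\nu(I)=0$, and the claim follows from part (i).

(iii) The kernel of $S_-$ is one-dimensional. It is spanned by the unit impulse at time zero, respectively by $e^t$. Theorem 3 gives $\nu(S)=1$, and part (ii) gives $\nu(S^k)=k$ for all $k\in\mathbb Z$.

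Let $U\in\mathcal I_d$ be linear, and let $k$ be the winding number of $\det\hat U$. Identify $U\times U$ with the action of $U$ on $\mathbb C^d$-valued signals. The determinant induces an isomorphism $\pi_1(GL_d(\mathbb C))\cong\mathbb Z$. Hence $\hat U$ is homotopic in $GL_d(\mathbb C)$ to $\mathrm{diag}(\hat S^k,1,\dots,1)$. In continuous time, the homotopy can be taken to fix the value $I$ at infinity.

Symbols of integrable complex kernels are uniformly dense among such loops. We can therefore replace the homotopy by a polygonal path of non-singular symbols with the same endpoints. By the classical Wiener lemma, this is a path in $\mathcal I_{2d}$. It follows that $2\nu(U)=2\nu(S^k)=2k$.

(iv) Let $\bar z$ be the constant signal. The filters
$$U_\lambda(h)=\lambda^{-1}\big(U(\bar z+\lambda h)-U(\bar z)\big),\qquad\lambda\in(0,1],$$
form a continuous path in $\mathcal I_d$. The map $\Phi$ of $U_1$ at $0$ is the map $\Phi$ of $U$ at $\bar z$, so $\nu(U_1)=\nu(U)$. By differentiability and time invariance, $U_\lambda\to K$ uniformly on balls as $\lambda\to0$. Uniform limits preserve weak\* continuity of the functional, so $K\in\mathcal W_d$. If $K$ is injective, then $\nu(K)=\nu(U)$ by part (i). ∎

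## Appendix B. Technical details for Section IV

**Proof of Corollaries 4 and 5.** By Theorem 1, $D^{-1}\in\mathcal I_d$. Since $D+F=Q\circ D$, the filter $D+F$ is injective, respectively proper, exactly when $Q$ is. In the injective case, $\nu(D+F)=\nu(Q)+\nu(D)$. Corollary 4 now follows from Theorem 3.

In Corollary 5, Theorems 2(i) and 3(ii) give $\nu(U_1)=\nu(U_0)=0$. Theorem 3(ii) then applies to $U_1$. ∎

**Proof of Proposition 6.** Fix $z,z'\in X$, and put
$$e_t=|z_t-z_t'|^p,\qquad f_t=|U(z)_t-U(z')_t|^p,\qquad b=(c/2)^p .$$
For a finite set $J\subseteq\mathbb Z$, let $z^J$ equal $z$ on $J$ and $z'$ elsewhere. Apply the lower bound to the pair $z^J,z'$. Use (1) to compare $U(z^J)_t$ with $U(z)_t$ for $t\in J$, and with $U(z')_t$ for $t\notin J$. This gives
$$b\sum_{t\in J}e_t\le\sum_{t\in J}f_t+\sum_{s,t}w_{s-t}\,e_s\,|1_J(s)-1_J(t)| .$$

Let $\omega$ be a positive summable sequence. Taking $J=\{t:\omega_t>\lambda\}$ and integrating over $\lambda>0$, we obtain
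$$b\sum_t\omega_te_t\le\sum_t\omega_tf_t+\sum_se_s\sum_kw_k|\omega_s-\omega_{s-k}| .$$
All sums are finite because $e$ and $f$ are bounded. Suppose that
$$\sum_kw_k|\omega_s-\omega_{s-k}|\le\tfrac b2\,\omega_s\qquad\text{for all }s.\tag{4}$$
Then $e_0\le\sum_tw_t'f_t$ with $w'=2\omega/(b\omega_0)$. By time invariance, $U$ is injective and proper. It is bijective by Theorem 1, and $U^{-1}$ satisfies (1) with $w'$.

It remains to construct $\omega$. Choose $L$ so that the tail $\bar w=w\,1_{\{|k|>L\}}$ has $\|\bar w\|_1\le b/16$. Choose $\theta>0$ with $\|w\|_1(e^{\theta L}-1)\le b/4$. Splitting the sum in (4) at $|k|=L$ shows that (4) holds if
$$\omega_{s\pm1}\le e^\theta\omega_s\qquad\text{and}\qquad(\bar w*\omega)_s\le\tfrac b8\,\omega_s\qquad\text{for all }s.\tag{5}$$
The series $\omega=\sum_{j\ge0}(8/b)^j\,\bar w^{*j}*e^{-\theta|\cdot|}$ converges in $\ell^1$ and satisfies (5).

If $w_k\le C|k|^{-\alpha}$ for $k\ne0$, take $\omega_s=(M+|s|)^{-\alpha}$ instead. For $|k|\le(M+|s|)/2$ we have $\omega_{s-k}\le2^\alpha\omega_s$. For all other $k$ we have $w_k\le2^\alpha C\omega_s$. Hence
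$$(\bar w*\omega)_s\le2^\alpha\big(\|\bar w\|_1+C\|\omega\|_1\big)\,\omega_s .$$
Moreover, $\omega_{s\pm1}\le e^{\alpha/M}\omega_s$, and $\|\omega\|_1\to0$ as $M\to\infty$. Thus (5) holds if we first take $L$ large, then choose $\theta$ as above, and finally take $M$ large. ∎
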